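# 基多面体に含まれるネットワークと劣モジュラ流のスケーリ��ング

Claude

*Autonomous unpublished manuscript*

梗概: n 要素集合上の劣モジュラ関数の基多面体は，分割強度を O(√log n) で割った連結度をもつネットワークの基多面体の平行移動を含み，この因子は最良である．応用として，基が法 Δ のすべての剰余類に現れるための条件を，因子 O(√log n) を除いて決定する．

# Networks inside Base Polyhedra and the Scaling of Submodular Flows

**Abstract:** We define the strength σ of a submodular function on n elements by a partition formula. We show that its base polyhedron contains a translate of the base polyhedron of a network of connectivity Ω(σ/√log n), and that this bound is best possible. As a consequence, strength of order Δ√log n guarantees a base in every residue class modulo Δ with the right coordinate sum, while strength of order Δ is necessary. Up to the factor √log n, this extends the Tutte–Nash-Williams theorem and Thomassen's weak 3-flow theorem from graphs to all submodular functions. At the price of a further factor $(\log\log n)^{O(1)}$, any sufficiently strong submodular function can serve as the perturbation that lets submodular flows be rounded to multiples of Δ.

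## 1 Introduction

The submodular flows of Edmonds–Giles [5] replace the fixed demands of a network by a base polyhedron $\mathrm B(f)$. Capacity scaling works with flows that are multiples of a parameter Δ, so it needs bases that are multiples of Δ. Such bases need not exist, since rounding down $f/\Delta$ does not preserve submodularity. Already for Δ = 2, deciding their existence includes the matroid parity problem, which requires exponentially many oracle calls [12].

Iwata [10] got around this by adding $\Delta\cdot|X|\cdot|V-X|$, the cut function of a complete graph, before rounding. The same network later appeared in the algorithms of Fleischer–Iwata–McCormick [6] and Iwata–Fleischer–Fujishige [11]. Iwata remarked that other strictly submodular functions of network type would do as well. This suggests two questions. Which submodular functions, of network type or not, leave enough room for multiples of Δ? When does $f$ have that room by itself, so that nothing has to be added?

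The second question is deep even for the cut function of a graph. Its answer is the theorem of Thomassen [21], sharpened by Lovász–Thomassen–Wu–Zhang [14], which settled the weak 3-flow conjecture: connectivity $\mathrm O(\Delta)$ suffices to reach every residue class modulo Δ. For general submodular functions, large values on single cuts are not enough. If $f$ is constant on the nonempty proper subsets, then $\mathrm B(f)$ is an $\ell_1$-ball, and the constant must be of order $n\Delta$.

This paper answers both questions, for every submodular function, up to a factor $\mathrm O(\sqrt{\log n})$. The governing parameter is a strength $\sigma(f)$ defined by partitions. Our main result is that a network is always hidden inside $\mathrm B(f)$. A fractional packing of $\Omega(\sigma(f)/\sqrt{\log n})$ spanning trees fits into it (Theorem 1), and Reed–Muller codes show that this is optimal (Theorem 10). Hence strength $\mathrm O(\Delta\sqrt{\log n})$ is sufficient for reaching all residue classes, whereas $\Omega(\Delta)$ is necessary (Theorem 2). If $f$ is a sum of submodular functions of at most $r$ elements each, then $\log n$ improves to $\log r$. With the additional loss of a thin tree theorem, we can also round convex cost submodular flows (Theorem 8) and find the required base in randomized polynomial time (Theorem 9).

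For graphs, Theorem 1 is the theorem of Tutte [22] and Nash-Williams [16], up to the constant. For cut functions of hypergraphs, a constant factor follows from Frank–Király–Kriesell [7]. In general, approximating a symmetric submodular function by a graph on every cut loses a factor $\Theta(n)$ [4], so that approach gives only a linear bound.

Theorem 2 also estimates the covering radius of $\mathrm B(f)$. For an arbitrary convex body, the volume bound of Kannan–Lovász [13] determines this radius up to a polylogarithmic factor (Reis–Rothvoss [18]), and a factor of order $\log n$ is unavoidable for that bound [13]. Base polyhedra turn out to lie below this barrier.

Our proof uses linear programming duality, a martingale version of the Gaussian comparison of Slepian [20], and an inequality for random faces. The last is related to Razborov's bound on submodular complexity measures [17]. Theorem 2 uses the graph theorem of [14] and gives no new proof of it. We do not know whether the factor $\sqrt{\log n}$ is needed in Theorem 2, although it is needed in Theorem 1.

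## 2 The Strength of a Submodular Function

Let $V$ be a set of cardinality $n\ge2$. All submodular functions $f:2^V\to\mathbf R$ below satisfy $f(\emptyset)=f(V)=0$. This can be arranged by subtracting a constant and a modular function. We write

$$\mathrm B(f)=\{x\in\mathbf R^V \mid x(V)=0,\ \forall X\subseteq V: x(X)\le f(X)\}.$$

For $r\ge 2$, we say that $f$ has *arity at most $r$* if $f(X)=\sum_i f_i(X\cap V_i)$, where each $f_i$ is submodular on a set $V_i$ with $|V_i|\le r$. Every $f$ has arity at most $n$.

For a partition $P$ of $V$, let $R_P$ be the random union of parts that includes each part independently with probability $1/2$. Put

$$\kappa_f(P)=\mathbf E\,f(R_P),\qquad \sigma(f)=\min_{|P|\ge2}\frac{\kappa_f(P)}{|P|-1}.$$

We call $\sigma(f)$ the *strength* of $f$. Both quantities are nonnegative, and neither changes when a vector $x$ with $x(V)=0$ is subtracted from $f$.

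For nonnegative capacities $c$ on the edges of the complete graph on $V$, let $d_c(X)$ be the total capacity between $X$ and $V-X$. Then $\mathrm B(d_c)$ consists of the boundaries $\partial\varphi$ of the flows with $|\varphi|\le c$. For a spanning tree $T$ of the complete graph, $d_T$ is its cut function with unit capacities.

Let $\tau(f)$ be the optimal value of the following problem, in which $T$ ranges over these trees:

$$\begin{array}{lll}\text{Maximize}&\displaystyle\sum_T y_T&(1)\\ \text{subject to}&\displaystyle x(X)+\sum_T y_T\,d_T(X)\le f(X)\quad(X\subseteq V),&(2)\\ &x(V)=0,\quad y\ge0.&(3)\end{array}$$

The constraints imply $x+\mathrm B(d_c)\subseteq \mathrm B(f)$, where $c$ is the superposition of the trees with weights $y_T$. When $f$ is itself a cut function, the Tutte–Nash-Williams theorem gives $\tau(f)=2\sigma(f)$. The following theorem covers all submodular functions.

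THEOREM 1. *If $f$ has arity at most $r$, then*

$$\frac{\sigma(f)}{100\sqrt{\ln 2r}}\ \le\ \tau(f)\ \le\ 2\sigma(f).$$

For $\Delta>0$, call $f$ *Δ-complete* if, for every $\beta\in\mathbf R^V$ with $\beta(V)\in\Delta\mathbf Z$, there is a base $x\in\mathrm B(f)$ with $x-\beta\in\Delta\mathbf Z^V$.

THEOREM 2. *Let $f$ have arity at most $r$. If $\sigma(f)\ge300\Delta\sqrt{\ln 2r}$, then $f$ is Δ-complete. Conversely, if $f$ is Δ-complete, then $\sigma(f)\ge\Delta/16$. If $\Delta\ge2$ is an integer and a base is required only for integral $\beta$, we still have $\sigma(f)\ge\Delta/24$.*

These theorems are proved in Sections 3 and 4. We first note that $\kappa_f(P)$ controls the width

$$w_f(X)=f(X)+f(V-X)=\max_{x,y\in \mathrm B(f)}\{x(X)-y(X)\}$$

of every union of parts.

LEMMA 3. *If $X$ is a union of parts of $P$, then $w_f(X)\le4\kappa_f(P)$.*

*Proof.* The function $w=w_f$ is nonnegative, symmetric and submodular. Hence
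$$w(Y\triangle Z)\le w(Y-Z)+w(Z-Y)\le w(Y)+w(Z).$$
Take $Y=R_P$ and $Z=R_P\triangle X$. Both are distributed as $R_P$, and $\mathbf E\,w(R_P)=2\kappa_f(P)$. ∎

## 3 A Network in the Base Polyhedron

We use the support function $\widehat f(p)=\max\{p\cdot x\mid x\in\mathrm B(f)\}$, which is the Lovász extension of $f$. See [8]. It is convex and positively homogeneous, and it satisfies $\widehat f(\chi_X)=f(X)$ for characteristic vectors $\chi_X$. It is unchanged when a constant vector is added to $p$. Moreover,

$$\widehat f(p)+\widehat f(q)\ge\widehat f(p\vee q)+\widehat f(p\wedge q).\tag{4}$$

We shall estimate the expectation of $\widehat f$ at a Gaussian vector from below by partitions, and from above by dual solutions of (1)–(3).

### 3.1 Random faces

Let $\pi$ be a linear order of the parts $C_1,\dots,C_k$ of $P$, and let $U_i$ be the union of the parts that precede $C_i$. Put

$$f^\pi(S)=\sum_{i=1}^k\{f(U_i\cup(S\cap C_i))-f(U_i)\}.\tag{5}$$

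Then $f^\pi$ is submodular and $f^\pi\le f$. If $p$ is constant on each part and strictly decreasing along $\pi$, then $\mathrm B(f^\pi)$ is the face of $p$-maximum bases [8]. Each $x(C_i)$ is constant on this face, and for every $q$ we have

$$\widehat f(p+q)\ge\widehat f(p)+\widehat{f^\pi}(q).\tag{6}$$

Passing to a random face loses little, even on sets that cut through the parts.

LEMMA 4. *For a uniformly random order $\pi$ of $P$ and any $S\subseteq V$, we have $\mathbf E f^\pi(S)\ge f(S)-4\kappa_f(P)$.*

*Proof.* Order the parts by independent uniform times in $[0,1]$. Call a part *early* if its time is at most $1/2$, and *late* otherwise. The union $R$ of the early parts is distributed as $R_P$. Write $S_i=S\cap C_i$. We use the following symmetry twice: $R-C_i$ conditioned on $C_i$ being early has the same law as $R$ conditioned on $C_i$ being late, and both events have probability $1/2$.

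If $C_i$ is early, then $U_i\subseteq R-C_i$. Its term in (5) is therefore at least $f((R-C_i)\cup S_i)-f(R-C_i)$. By the symmetry and submodularity, the expected sum of the early terms is at least

$$\mathbf E\sum_{C_i\text{ late}}\{f(R\cup S_i)-f(R)\}\ \ge\ \mathbf E\{f(R\cup S)-f(R)\}.$$

If $C_i$ is late, write its term as

$$\{f(U_i\cup C_i)-f(U_i)\}-\{f(U_i\cup C_i)-f(U_i\cup S_i)\}.$$

Over the late parts, the first differences add up to $-f(R)$. The second difference is at most $f(R\cup C_i)-f(R\cup S_i)$, because $R\subseteq U_i$. By the symmetry and submodularity, the expected sum of the second differences is at most

$$\mathbf E\sum_{C_i\text{ early}}\{f(R)-f(R-(C_i-S))\}\ \le\ \mathbf E\{f(R)-f(R\cap S)\}.$$

Consequently,
$$\mathbf Ef^\pi(S)\ge\mathbf E\{f(R\cup S)+f(R\cap S)\}-3\kappa_f(P).$$

Finally, submodularity gives $f(R\cup S)+f(V-R)\ge f(S-R)$ and $f(S-R)+f(R\cap S)\ge f(S)$. Since $\mathbf Ef(V-R)=\kappa_f(P)$, the lemma follows. ∎

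Now let $P_1,\dots,P_t$ be partitions with independent uniform orders $\pi_1,\dots,\pi_t$. Define

$$f_0=f,\qquad f_j=(f_{j-1})^{\pi_j},\qquad k_j=\mathbf E\,\kappa_{f_{j-1}}(P_j).$$

Since $f_{j-1}\le f$, we have $0\le k_j\le\kappa_f(P_j)$.

LEMMA 5. *The common refinement $Q$ of $P_1,\dots,P_j$ satisfies*

$$\kappa_f(Q)\le4\sum_{i\le j}k_i\le4\sum_{i\le j}\kappa_f(P_i).$$

*Proof.* Repeated use of Lemma 4 gives $f(S)-\mathbf Ef_j(S)\le4\sum_{i\le j}k_i$ for every $S$. The sets of width zero for $f_j$ are closed under union, intersection and complement, and they include all parts of $P_1,\dots,P_j$. Hence $\kappa_{f_j}(Q)=0$. Now average the inequality over $S=R_Q$. ∎

Let $G_1,\dots,G_t$ be independent random vectors in $\mathbf R^V$. The vector $G_j$ is constant on each part of $P_j$, and its values on the parts are independent standard normal variables.

LEMMA 6. *Suppose that $P_{j+1}$ refines $P_j$ for each $j<t$. Let $\rho_j=2^{-j}\rho$ with $\rho>0$. Then*

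$$\sum_{j=1}^t\rho_j\,\kappa_f(P_j)\le\sqrt{8\pi}\ \mathbf E\,\widehat f\Bigl(\sum_{j=1}^t\rho_jG_j\Bigr).$$

*Proof.* Let $\pi_j$ list the parts of $P_j$ in decreasing order of $G_j$. Iterating (6), we obtain
$$\widehat f\Bigl(\sum_j\rho_jG_j\Bigr)\ge\sum_j\rho_j\widehat{f_{j-1}}(G_j).$$

The vector $G_j$ is independent of $f_{j-1}$. Given the set $R$ on which it is positive, its mean is $\sqrt{2/\pi}\,(2\chi_R-\chi_V)$. Jensen's inequality thus yields $\mathbf E\widehat{f_{j-1}}(G_j)\ge\sqrt{8/\pi}\,k_j$. On the other hand, Lemma 5 gives

$$\sum_j\rho_j\kappa_f(P_j)\le4\sum_j\rho_j\sum_{i\le j}k_i\le8\sum_i\rho_ik_i .$$

The two estimates combine to give the lemma. ∎

### 3.2 From cuts to Gaussian vectors

Call weights $\lambda_X\ge0$ $(X\subseteq V)$ *balanced* if $\sum_X\lambda_X\chi_X$ is a constant vector. They define a distance

$$\ell(u,v)=\sum\{\lambda_X\mid X\text{ contains exactly one of }u,v\}.$$

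Multiplying the vectors $\chi_X$ by Gaussian coefficients would introduce negative multiples, whose cost is not controlled by $f(X)$. Instead we let the weights diffuse while staying nonnegative. A single diffusion then handles all scales of $\ell$ at once.

LEMMA 7. *Let $|V|\le r$ and $L=24\ln 2r$. Let $\lambda$ be balanced and $\rho_j=2^{-j}\rho$ with $\rho>0$. Suppose that $\ell(u,v)\ge\rho_j$ whenever $u$ and $v$ lie in different parts of $P_j$. Then*

$$\Gamma:=\frac1{\sqrt{8L}}\ \mathbf E\,\widehat f\Bigl(\sum_{j=1}^t\rho_jG_j\Bigr)\le\frac43\sum_X\lambda_Xf(X).$$

*Proof.* Take independent Brownian motions $W_X$, and let $\xi_X$ solve

$$d\xi_X=\sqrt{\xi_X}\,dW_X,\qquad \xi_X(0)=\lambda_X .$$

This is Feller's diffusion, a multiple of the squared Bessel process of dimension zero [19, Chap. XI]. It is a continuous, nonnegative, square-integrable martingale. Put

$$Y(s)=\sum_X\xi_X(s)\chi_X,\qquad D_{uv}(s)=\sum\{\xi_X(s)\mid X\text{ contains exactly one of }u,v\}.$$

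Then $D_{uv}(0)=\ell(u,v)$. Both $Y_u-Y_v$ and $D_{uv}$ are martingales whose quadratic variation grows at the rate $D_{uv}$.

*A stopping time.* Let $s_0=\rho_1/L$. Say that a pair with $\ell=\ell(u,v)>0$ *fails at time $s$* if $s\le\ell/L$ and $|D_{uv}(s)-\ell|\ge\ell/2$. Let $\zeta$ be the minimum of $s_0$ and the first time at which some pair fails.

At the first failure of a pair, the quadratic variation of $D_{uv}$ is at most $3\ell^2/(2L)$. A continuous martingale moves by $\alpha$ before its quadratic variation exceeds $q$ with probability at most $2\exp(-\alpha^2/(2q))$ [19, Chap. IV]. Hence a given pair fails with probability at most $2e^{-L/12}=1/(2r^2)$. It follows that

$$\Pr[\zeta<s_0]\le1/4.\tag{7}$$

*A slower Gaussian process.* Define a process $N(s)$ in $\mathbf R^V$ with $N(0)=0$ as follows. During the interval $I_j=(\rho_j/(2L),\,\rho_j/L]$, for $1\le j\le t$, the coordinates in each part of $P_j$ move together. They follow a Brownian motion of variance rate $\rho_j/4$, independently for different parts and intervals. Outside these disjoint intervals, $N$ does not move. Then $N(s_0)$ is distributed as $\sum_j\rho_jG_j/\sqrt{8L}$, so $\Gamma=\mathbf E\widehat f(N(s_0))\ge0$.

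Let $e_{uv}(s)$ be the variance rate of $N_u-N_v$. It equals $\rho_j/2$ if $s\in I_j$ and $P_j$ separates $u$ from $v$, and it is zero otherwise. In the former case, $\ell(u,v)\ge\rho_j$ and $s\le\ell(u,v)/L$. The definition of $\zeta$ therefore gives

$$D_{uv}(s)\ge e_{uv}(s)\qquad(s<\zeta).\tag{8}$$

*Comparison.* Fix $\varepsilon>0$. With an independent standard normal vector $Z\in\mathbf R^V$, put

$$\Psi(s,p)=\mathbf E\,\widehat f\bigl(p+\varepsilon Z+N(s_0)-N(s)\bigr).$$

This function is continuous and piecewise $C^1$ in $s$. It is smooth in $p$, with bounded derivatives. By (4), the numbers $c_{uv}=-\partial_u\partial_v\Psi$ for $u\ne v$ are nonnegative. Since $\Psi$ is unchanged by adding a constant vector to $p$, its Hessian has zero row sums. The Hessian is therefore

$$\sum_{\{u,v\}}c_{uv}(\chi_u-\chi_v)(\chi_u-\chi_v)^{\top}.$$

The backward heat equation reads $\partial_s\Psi=-\frac12\sum c_{uv}e_{uv}$. By Itô's formula, $\Psi(s,Y(s))$ has drift $\frac12\sum c_{uv}(D_{uv}-e_{uv})$. This is nonnegative before $\zeta$ by (8). As $Y(0)$ is a constant vector, Jensen's inequality and optional stopping give

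$$\Gamma\le\Psi(0,Y(0))\le\mathbf E\,\Psi(\zeta,Y(\zeta)).$$

By subadditivity of $\widehat f$,

$$\Psi(s,p)\le\widehat f(p)+\varepsilon\,\mathbf E\widehat f(Z)+\mathbf E\widehat f(N(s_0)-N(s)).$$

The last term is at most $\Gamma$ by Jensen's inequality, and it vanishes at $s=s_0$. Furthermore, $\widehat f(Y(\zeta))\le\sum_X\xi_X(\zeta)f(X)$ because $\xi_X\ge0$, and $\mathbf E\,\xi_X(\zeta)=\lambda_X$. Using (7), we obtain

$$\Gamma\le\sum_X\lambda_Xf(X)+\varepsilon\,\mathbf E\widehat f(Z)+\Gamma/4.$$

Let $\varepsilon$ tend to zero. ∎

### 3.3 Proof of Theorem 1

For the upper bound, put $X=R_P$ in (2) and take expectations. We have $\mathbf E\,x(R_P)=0$ and $\mathbf E\,d_T(R_P)\ge(|P|-1)/2$. Hence $\tau(f)\le2\sigma(f)$.

For the lower bound, note that (1)–(3) is feasible and bounded. By duality, $\tau(f)=\sum_X\lambda_Xf(X)$ for some balanced $\lambda$ with $\sum_X\lambda_Xd_T(X)\ge1$ for all $T$. In other words, every spanning tree has length at least one with respect to $\ell$.

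For $s>0$, let $P(s)$ be the partition into connected components of the graph of pairs with $\ell(u,v)<s$. Choose $\rho>\max\ell$, and put $\rho_j=2^{-j}\rho$ and $P_j=P(\rho_j)$. These partitions satisfy the hypotheses on partitions in Lemmas 6 and 7. By Kruskal's algorithm, the integral below is the length of a shortest spanning tree, and so

$$1\le\int_0^\rho(|P(s)|-1)\,ds\le\sum_{j\ge1}\rho_j(|P_j|-1).\tag{9}$$

We claim that

$$\sum_{j\ge1}\rho_j\,\kappa_f(P_j)\le100\sqrt{\ln 2r}\ \sum_X\lambda_Xf(X).\tag{10}$$

If $|V|\le r$, Lemmas 6 and 7 give this for every partial sum. Indeed, the factor they provide is $\frac43\sqrt{8\pi}\sqrt{8L}<100\sqrt{\ln 2r}$.

In general, both sides of (10) are additive in $f$. Both vanish on modular functions $x$ with $x(V)=0$, because $\lambda$ is balanced. We may thus normalize each summand $f_i$ to vanish on $\emptyset$ and $V_i$, and treat it separately. Restrict the partitions to $V_i$, and replace each $X$ by $X\cap V_i$. The weights remain balanced and the distances within $V_i$ are unchanged, so the first case applies. This proves (10).

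Since $\kappa_f(P_j)\ge\sigma(f)(|P_j|-1)$, inequalities (9) and (10) yield $\sigma(f)\le100\sqrt{\ln 2r}\,\tau(f)$. ∎

## 4 Scaling with General Submodular Functions

### 4.1 Bases in prescribed residue classes

We use the following theorem of [14]. Let $k\ge3$ be odd, and let a $(3k-3)$-edge-connected multigraph be given with integers $b(v)$ whose sum is divisible by $k$. Then the graph has an orientation in which the out-degree minus the in-degree of each vertex $v$ is congruent to $b(v)$ modulo $k$.

*Proof of Theorem 2.* For sufficiency, we may assume $\Delta=1$. Theorem 1 gives $x^0+\mathrm B(d_c)\subseteq\mathrm B(f)$, where every cut of $c$ has capacity at least 3. After changing one coordinate of $\beta$ by an integer, we have $\beta(V)=0$.

For odd $k$, choose integer vectors $b_k$ with $b_k(V)=0$ and $b_k/k\to\beta-x^0$. The multigraph with $\lceil kc(uv)\rceil$ edges between $u$ and $v$ is $3k$-edge-connected. Orient it according to $b_k$, and send $1/k$ along each oriented edge. This gives a flow $\varphi_k$ with
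$$|\varphi_k|\le c+1/k,\qquad \partial\varphi_k-b_k/k\in\mathbf Z^V.$$
A subsequence converges to a flow $\varphi$ with $|\varphi|\le c$. Then $x^0+\partial\varphi$ is a base congruent to $\beta$.

For necessity, let $P$ have $k\ge2$ parts, and choose an element $v_i$ in each. Put $\delta=\Delta/2$, or $\delta=\lfloor\Delta/2\rfloor\ge\Delta/3$ in the integral case. Take bases $x$ and $y$ congruent to $\delta\sum_{i<k}(\chi_{v_i}-\chi_{v_k})$ and to $0$, respectively.

On each of the first $k-1$ parts, the sum of $x-y$ has absolute value at least $\delta$. Let $X$ be the union of the parts on which this sum is positive. Since $x(V)=y(V)$, we have $x(X)-y(X)\ge(k-1)\delta/2$. Lemma 3 now gives $\kappa_f(P)\ge(k-1)\delta/8$. ∎

Let $\mu$ be the covering radius of $\mathrm B(f)$ for the lattice of integer vectors with zero sum. For $\sigma=\sigma(f)>0$, Theorem 2 says that

$$\frac1{16\sigma}\le\mu\le\frac{300\sqrt{\ln 2r}}{\sigma}.$$

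To compare this with [13], take a partition with $m+1$ parts that attains $\sigma$, and project $\mathrm B(f)$ to the sums over $m$ of the parts. By Lemma 3, the image has $\ell_1$-diameter at most $8\sigma m$, and hence volume at most $(16e\sigma)^m$. The Kannan–Lovász lower bound $\mathrm{vol}^{-1/m}$ from this one projection is therefore within $\mathrm O(\sqrt{\log r})$ of $\mu$.

### 4.2 Rounding convex cost submodular flows

To round the arc values as well as the boundary, we replace the network by a single tree. Let $\theta=\theta(n)$ be a number with the following property: for every convex combination $z$ of spanning trees on $V$, some spanning tree $T$ satisfies $d_T\le\theta d_z$.

Anari–Oveis Gharan [1] proved that every $k$-edge-connected multigraph has a spanning tree containing at most a fraction $(\log\log n)^{O(1)}/k$ of each cut. Applying this to a large multiple of $z$ shows that we may take $\theta=(\log\log n)^{O(1)}$.

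THEOREM 8. *Let $h$ be a submodular function of arity at most $r$ with $\sigma(h)\ge100\,\theta\Delta\sqrt{\ln 2r}$. Then there is $x^0\in\mathrm B(h)$ with the following property. Let $G=(V,A)$ be a directed graph, $\varphi:A\to\mathbf R$ a flow, and $\gamma_a$ $(a\in A)$ convex costs that are affine between consecutive multiples of Δ. Then each $\varphi(a)$ can be rounded up or down to a multiple $\psi(a)$ of Δ so that*

$$\sum_{a\in A}\gamma_a(\psi(a))\le\sum_{a\in A}\gamma_a(\varphi(a)),\qquad \partial\psi-\partial\varphi\in\mathrm B(h-x^0).$$

*Conversely, any $h$ for which such an $x^0$ exists has $\sigma(h)\ge\Delta/16$.*

*Proof.* By Theorem 1 and the definition of $\theta$, there are $x^0\in\mathrm B(h)$ and a spanning tree $T$ with $x^0+\Delta d_T\le h$. Orient $T$ arbitrarily, and let $\eta$ be the flow on $T$ with $\partial\eta=-\partial\varphi$. Then $(\varphi,\eta)$ is a circulation in $G+T$.

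Confine each of its values between the result of rounding it down and the result of rounding it up to a multiple of Δ. The cost is affine on the resulting polytope of circulations. By total unimodularity, its minimum is attained at a circulation $(\psi,\eta')$ of multiples of Δ. We have
$$\partial\psi-\partial\varphi=\partial(\eta-\eta')\in\mathrm B(\Delta d_T)\subseteq\mathrm B(h-x^0).$$

For the converse, let $G$ be a tree. Then $\partial\varphi$ can be any vector with zero sum, so $h$ is Δ-complete. Apply Theorem 2. ∎

Thus, if $\varphi$ is a submodular flow for $g$, then $\psi$ is one for the perturbed function $g+h-x^0$. Capacities that are multiples of Δ are respected. Unlike the perturbation in [10], $h$ need not be of network type or strictly submodular. The conclusion concerns the rounded flow only; we do not claim that a rounded function is submodular.

In particular, we may take $h=\varepsilon f$ with $0<\varepsilon\le1$, provided that $\varepsilon\sigma(f)$ meets the bound in the theorem. Shrink $\mathrm B(f)$ by the factor $1-\varepsilon$ about the base $x^0/\varepsilon$. Every flow with boundary in the shrunken polyhedron then rounds to a submodular flow for $f$ itself.

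### 4.3 An algorithm

The slack of (2) is a difference of submodular functions, so we cannot test these constraints by submodular function minimization. We avoid the test by attempting the rounding first and learning a constraint from a failure.

There is an integer $\theta_0=\mathrm O(\log n/\log\log n)$ and a randomized polynomial algorithm with the following property [2, 3]. Given $z$ in the spanning tree polytope, it draws a tree $T$ that satisfies $d_T\le\theta_0d_z$ with probability at least $1/2$.

THEOREM 9. *Let $f$ be an integer-valued submodular function of arity at most $r$, given by an evaluation oracle and a bound $|f|\le U$. Let Δ be a positive integer, and let $\beta\in\mathbf Z^V$ satisfy $\beta(V)\in\Delta\mathbf Z$. If $\sigma(f)\ge100\,\theta_0\Delta\sqrt{\ln 2r}$, then a base congruent to $\beta$ modulo Δ can be found in expected time polynomial in $n$, $\log U$ and the sizes of Δ and $\beta$.*

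*Proof.* We may assume $\beta(V)=0$. Let $K$ be the set of pairs $(x,z)$ such that $z$ is in the spanning tree polytope, $x(V)=0$, and

$$x(X)+\theta_0\Delta\,d_z(X)\le f(X)\qquad(X\subseteq V).\tag{11}$$

This polyhedron is defined by inequalities of polynomial size, and it is nonempty by Theorem 1. Run the ellipsoid method for the nonemptiness problem [9, Chap. 6], using the following procedure as its separation oracle.

```
procedure round or separate (x, z)
begin
    if x(V) ≠ 0 or z is outside the spanning tree polytope
        then return a violated constraint;
    repeat
        draw a tree T from z, and orient it;
        let η be the flow on T with ∂η = β − x;
        reduce each value of η modulo Δ into [0, Δ);
        y := x + ∂η;
        find a set X that minimizes f(X) − y(X);
        if y(X) ≤ f(X) then output y and halt;
    until d_T(X) ≤ θ₀ · d_z(X);
    return the constraint (11) for X
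end.
```

The vector $y$ is congruent to $\beta$, so any output is correct. The loop is executed at most twice in expectation. When the loop ends, we have

$$x(X)+\theta_0\Delta d_z(X)\ge x(X)+\Delta d_T(X)\ge y(X)>f(X).$$

Hence the returned constraint is violated.

The procedure never accepts a point. Until it halts, its answers are valid both for $K$ and for the empty set. The ellipsoid method distinguishes these two cases within polynomially many calls, so the procedure must halt by then. ∎

## 5 A Tight Example

We now show that the loss in Theorem 1 has the right order.

THEOREM 10. *For $n=2^{2s+1}$ with $s\ge2$, there is a submodular function $f$ on $n$ elements with $\sigma(f)\ge1/896$ and $\tau(f)\le1/\sqrt s$.*

*Proof.* Let $V=\mathbf F_2^{2s+1}$. Let $\mathrm{rk}(X)$ be the dimension of the space of functions on $X$ given by polynomials of degree at most $s$. This is the rank function of the matroid of a self-dual Reed–Muller code [15, Chap. 13]. In particular, $\mathrm{rk}(V)=n/2$, and the complement of a basis is a basis. Put
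$$f(X)=\mathrm{rk}(X)-|X|/2.$$
This function is invariant under the affine group of $V$, which is doubly transitive.

*The bound on $\tau$.* An affine hyperplane $H$ has rank $\sum_{i\le s}\binom{2s}i$. Hence
$$f(H)=\frac12\binom{2s}s\le\frac n{4\sqrt{\pi s}}.$$
A uniformly random affine hyperplane contains each element with probability $1/2$, and it separates each pair with probability $n/(2(n-1))$. Averaging (2) over $H$ gives $\tau(f)\cdot n/2\le n/(4\sqrt{\pi s})$.

*The bound on $\sigma$.* Let $P$ have $k\ge2$ parts, and put $t=\lceil20n/(k-1)\rceil\le21n/(k-1)$. Let $g_1,\dots,g_t$ be independent uniformly random affine bijections. Let $Q$ be the common refinement of the partitions $g_iP$. Lemma 5 gives $\kappa_f(Q)\le4t\,\kappa_f(P)$. We show that most elements are singletons of $Q$.

Fix $v\in V$. Let $C_i$ be the part of $g_iP$ containing $v$, and put $Z_i=\ln(n/|C_i|)/\ln n\in[0,1]$. At least $k-1$ parts of $P$ have size $q\le n/2$. For such sizes, $q\ln(n/q)\ge\ln n$ by concavity. Hence $\mathbf EZ_i\ge(k-1)/n$.

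The sum $\sum_iZ_i$ thus has mean at least 20, and its variance is at most its mean. Chebyshev's inequality gives
$$\Pr\Bigl[\sum_iZ_i<2\Bigr]\le\frac{20}{18^2}<\frac1{16}.$$

Now condition on the elements $g_i^{-1}(v)$, which determine the $Z_i$. By double transitivity, a given $u\ne v$ lies in all the $C_i$ with probability

$$\prod_i\frac{|C_i|-1}{n-1}\le n^{-\sum_iZ_i}.$$

Therefore $\{v\}$ fails to be a part of $Q$ with probability at most $1/16+1/n\le1/8$.

Fix $g_1,\dots,g_t$ for which at most $n/8$ elements fail. Let $X$ consist of those elements of a fixed basis that are singletons of $Q$. Then $X$ is independent and $V-X$ is spanning, so $w_f(X)=|X|\ge3n/8$. By Lemma 3,

$$\frac{3n}8\le4\kappa_f(Q)\le16t\,\kappa_f(P)\le\frac{336\,n\,\kappa_f(P)}{k-1}.$$

Hence $\kappa_f(P)\ge(k-1)/896$. ∎

## 6 Conclusion

The strength of a submodular function determines the largest tree packing inside its base polyhedron up to a factor $\mathrm O(\sqrt{\log n})$, and this factor is optimal. Within the same factor, the strength determines the largest Δ for which the bases reach every residue class.

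We leave open whether strength $\mathrm O(\Delta)$ already implies Δ-completeness, as it does for bounded arity. By Theorem 10, this cannot be proved by inscribing a network alone.
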